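# On a Short Proof of the Regret Bound of an Adaptive Momentum Method for Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMSI-FGM (Long et al. 2024) crafts adversarial examples by a clipped heavy-ball iteration whose momentum and step-size both adapt to the gradients. Its main guarantee is a data-dependent $O(\sqrt T)$ regret bound for non-smooth convex objectives. We give a short, self-contained proof that works on one coordinate at a time. The printed theorem needs an explicit distance bound and a condition on the damping sequence, and we show that it is false without either. With these in place, we recover the printed constants for a class of damping sequences that includes the one its authors use, and one constant improves. The key observation is that the extrapolated iterate takes a momentum-free step onto a dilated box.

## Introduction

An adversarial attack looks for a small perturbation that makes a classifier fail, which is an optimization problem over a box. Momentum helps such perturbations transfer between models (Dong et al. 2018), but the sign operation in the usual attacks can prevent convergence (Karimireddy et al. 2019). Long et al. (2024) removed the sign and stated a regret bound for the resulting method, AdaMSI-FGM.

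Their analysis imports two lemmas: the variational characterization of projections, and a step-size estimate that Mukkamala and Hein (2017) prove by induction. Two questions follow. (1) Is this machinery needed? (2) How should one treat momentum that points out of the box? Our answers are as follows.

**Two scalar facts replace both lemmas.** Clipping commutes with dilation, which handles the momentum. The increments of the scaled second moment are convex combinations of squared gradients, which handles the step-size.

**The extrapolated iterate may be allowed to leave the box.** If distance to the optimum is measured by the Huber function, an excursion costs only a linear term, and Cauchy–Schwarz bounds the total cost.

The contributions of this note are:

- A proof of the regret bound that relies on no outside lemma and uses no weighted norm.
- An improvement of the coefficient $2\alpha(2-\gamma)/\gamma$ to $2\alpha/\gamma$.
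- Counterexamples that explain the hypotheses we add.

## Related Work

The attack problem is
$$\min_{\boldsymbol x\in\boldsymbol\chi}f(\boldsymbol x),\qquad \boldsymbol\chi=\{\boldsymbol x\in\mathbb R^d:\|\boldsymbol x-\boldsymbol x_0\|_\infty\le\epsilon\}.$$
Here $f$ is convex, $\boldsymbol x^*$ is a minimizer over $\boldsymbol\chi$, and the regret is $R_T=\sum_{t=1}^T[f(\boldsymbol x_t)-f(\boldsymbol x^*)]$.

**Preliminaries.** Vectors are bold, and operations on them act entrywise. The vector $\boldsymbol g_t$ is a subgradient of $f$ at $\boldsymbol x_t$, and $\boldsymbol g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. We write $P_I$ for clipping to an interval or box $I$. Sums without limits run over $t=1,\dots,T$.

### Momentum Methods under Constraints

The heavy-ball method (Polyak 1964) is usually analyzed through an extrapolated point $\boldsymbol z_t$, the iterate plus a multiple of its last step (Ghadimi, Feyzmahdavian, and Johansson 2015). The closest precursor of our proof is Tao et al. (2021), who bring this device to projected and adaptive methods by adding two variational inequalities. They identify $\boldsymbol z_{t+1}$ with a projection onto the feasible set. That identity fails when a step moves the iterate to an endpoint of a feasible interval, although the distance inequality they draw from it is valid. Our dilation gives the correct identity. It is a geometric form of a convex-combination argument used for constant momentum by Ramezani-Kebrya, Khisti, and Liang (2021).

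Later attacks with convergence guarantees (Tao et al. 2025; 2026) use different updates.

### Adaptive Step-Sizes

Our summation by parts is that of Zinkevich (2003) and of AdaGrad (Duchi, Hazan, and Singer 2011). The square-root telescoping in Lemma 2 is also standard (Auer, Cesa-Bianchi, and Gentile 2002). The Huber function (Huber 1964) is the conjugate of a quadratic restricted to an interval, and such conjugates are the usual potentials in dual averaging (Nesterov 2009).

**Remark.** Long et al. defer their proof to an appendix that we have not seen. Our comparison is with the lemmas they name and with the published proofs above.

## Methodology

AdaMSI-FGM has parameters $\alpha>0$, $0<\lambda<1$, $0<\gamma\le1$, weights $1-\frac1t\le\beta_{2,t}\le1-\frac\gamma t$, and damping terms $\xi_t\ge0$ that keep the denominators below positive. From $\boldsymbol x_1=\boldsymbol x_0$ and $\boldsymbol v_0=\boldsymbol 0$ it computes
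$$\boldsymbol v_t=\beta_{2,t}\boldsymbol v_{t-1}+(1-\beta_{2,t})\boldsymbol g_t^2,\qquad s_t=\lambda^{t/2}\|\boldsymbol g_t\|_1,$$
$$\boldsymbol x_{t+1}=P_{\boldsymbol\chi}\Big(\boldsymbol x_t-\frac{\alpha}{(1+s_t)\sqrt t}\,\frac{\boldsymbol g_t}{\sqrt{\boldsymbol v_t}+\xi_t}+\frac{s_{t-1}}{1+s_t}(\boldsymbol x_t-\boldsymbol x_{t-1})\Big).\tag{1}$$
Since $s_0$ only multiplies $\boldsymbol x_1-\boldsymbol x_0=\boldsymbol 0$, we may take $s_0=0$.

Fix a coordinate, drop its index, and translate it so that $x^*=0$. The box becomes an interval $I$ containing $0$.

### Rewriting the Step-Size

With $a_0=h_0=0$, put
$$a_t=\sqrt{tv_t},\qquad h_t=a_t+\sqrt t\,\xi_t,\qquad \eta_t=h_t-h_{t-1},\qquad u_t=\frac{\alpha g_t}{h_t}.$$
Thus $-u_t$ is the step that would be taken without momentum.

### Rewriting the Momentum

Put $p_t=s_{t-1}(x_t-x_{t-1})$ and $z_t=x_t+p_t$. Equation 1 becomes
$$x_{t+1}=P_I\Big(x_t+\frac{p_t-u_t}{1+s_t}\Big).\tag{2}$$

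## Convergence Analysis

**Assumption 1.** There are constants $G_1,G_\infty>0$ with $\|\boldsymbol g_t\|_1\le G_1$ and $\|\boldsymbol g_t\|_\infty\le G_\infty$ for all $t$.

This is the assumption of Long et al. It gives $s_t\le\sigma_t:=\lambda^{t/2}G_1$.

**Assumption 2.** The sequence $\sqrt t\,\xi_t$ is non-decreasing.

This is a hypothesis of the lemma of Mukkamala and Hein, left out where Long et al. quote it. Let $\rho$ be the largest increment $\sqrt t\,\xi_t-\sqrt{t-1}\,\xi_{t-1}$ for $1\le t\le T$, the first increment being $\xi_1$, and set
$$\kappa=\frac{G_\infty+\rho}{G_\infty+\xi_1}\ge1.$$
If $\xi_t$ is non-increasing, then $\kappa=1$, because every increment is at most $(\sqrt t-\sqrt{t-1})\xi_t\le\xi_1$. This covers constant damping and $\xi_t=\delta/\sqrt t$, the only schedule that Long et al. use.

**Lemma 1.** *Under Assumption 1, $|z_{t+1}|\le|z_t-u_t|$ for every $t$, and $\sum p_t^2\le\sum\sigma_t^2u_t^2$.*

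*Proof.* Dilate the line about $x_t$ by the factor $1+s_t$. This sends $x_{t+1}$ to $z_{t+1}$, the argument of $P_I$ in Equation 2 to $z_t-u_t$, and $I$ to an interval $I_t\supseteq I$. Hence $z_{t+1}=P_{I_t}(z_t-u_t)$, and so
$$|z_{t+1}-w|\le|z_t-u_t-w|\qquad\text{for all }w\in I.$$
Taking $w=0$ gives the first claim. Taking $w=x_t$ gives
$$|p_{t+1}|\le\frac{s_t}{1+s_t}|p_t-u_t|\le\frac{\sigma_t|p_t|+|\sigma_tu_t|}{1+\sigma_t}.$$
By convexity of the square, $(1+\sigma_t)p_{t+1}^2\le\sigma_tp_t^2+\sigma_t^2u_t^2$. Summing over $t$ gives the second claim, since $p_1=0$ and $\sigma_t$ decreases. ∎

**Lemma 2.** *Under Assumptions 1 and 2, for all $t,k\le T$ we have $\eta_t\ge0$ and*
$$\sum g_t^2\le\frac{h_T^2}{\gamma},\qquad \sum\frac{g_t^2}{h_t}\le\frac{2h_T}{\gamma},\qquad \eta_tu_k^2\le\frac{\kappa\alpha^2G_\infty}{\gamma}.$$

*Proof.* With $c=t(1-\beta_{2,t})\in[\gamma,1]$, we have $a_t^2-a_{t-1}^2=(1-c)v_{t-1}+cg_t^2$. Since $0\le v_{t-1}\le G_\infty^2$,
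$$\gamma g_t^2\le a_t^2-a_{t-1}^2\le G_\infty^2.$$
Both sums now telescope, the second because $a_t^2-a_{t-1}^2\le2h_t(a_t-a_{t-1})$. The display also gives $0\le\eta_t\le G_\infty+\rho$ and $h_k\ge\sqrt\gamma\,(|g_k|+\xi_1)$. The latter implies $u_k^2\le\frac{\alpha^2}{\gamma}\frac{G_\infty}{G_\infty+\xi_1}$, and the last claim follows. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $D>0$ satisfy $\|\boldsymbol x_t-\boldsymbol x^*\|_\infty\le D$ for $t\le T$. Then the iterates of Equation 1 satisfy*
$$R_T\le\kappa\,\frac{dD^2G_\infty G_1^2}{2\alpha(1-\lambda)^2}+\Big[\frac{D^2}{2\alpha}+\frac{2\alpha}{\gamma}\Big]\sum_{i=1}^d\big(\sqrt{Tv_{T,i}}+\sqrt T\,\xi_T\big).$$

The proof is in the appendix. Long et al. work with $D=\epsilon$, which is their Equation 9. With that value and $\kappa=1$, Theorem 1 implies their Theorem 1, because $2/\gamma\le2(2-\gamma)/\gamma$. Their corollary follows by substitution.

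**Corollary 1.** *In Theorem 1 take $\gamma=1$, $\alpha=D/2$ and $\xi_t=\delta/\sqrt t$ with $\delta>0$. Then*
$$R_T\le2D\sum_{i=1}^d\big(\|\boldsymbol g_{1:T,i}\|_2+\delta\big)+\frac{dDG_\infty G_1^2}{(1-\lambda)^2}.$$

Two points about these bounds deserve mention:

- The choice $D=2\epsilon$ is always valid, so the $O(\sqrt T)$ rate requires no assumption on the trajectory.
- The proof uses only $0\le s_t\le\sigma_t$, so it covers every momentum rule with this envelope.

## Counterexamples

**The value $D=\epsilon$ is a real hypothesis.** Take $\epsilon=\gamma=1$, $\alpha=\frac12$, $\boldsymbol x_0=(0,0)$ and
$$f(q,r)=\max\{\,q-12r+9,\ -1000q-500,\ 1-q\,\}.$$
The minimum over the box is $f(1,1)=0$.

First run Equation 1 with $s_t=\xi_t=0$. The first piece is active at $\boldsymbol x_1$ and at $\boldsymbol x_2=(-\frac12,\frac12)$. The second is active at $\boldsymbol x_3=\frac{2+\sqrt2}{4}(-1,1)$, where $f=250\sqrt2$. Then $-\frac12<q_4<-\frac{\sqrt2}4$. For the next 2000 rounds the third piece is active, and $q$ rises by less than $\frac1{2000}$ per round. For $T=2003$,
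$$R_T\ge250\sqrt2+2000\Big(\frac12+\frac{\sqrt2}4\Big)>2060,\qquad 2\sum_{i=1}^2\|\boldsymbol g_{1:T,i}\|_2<2036.$$

Now run the actual algorithm on $\theta f$ with $\xi_t=\theta^2/\sqrt t$, and let $\theta\to0$. The iterates converge to those above, since only one piece is active at each of them. The additive constant in the printed bound is $O(\theta^3)$. For small $\theta$, the regret therefore exceeds $2060\,\theta$, while the printed theorem and corollary bound it by $2036\,\theta$.

**Assumption 2 cannot be dropped.** Take $f(x)=x$ on $[-1,1]$ with $x_0=0$. The iterates stay in $[-1,0]$, so $D=\epsilon$ is valid. Fix $\xi_T=1$ and let $\xi_1,\dots,\xi_{T-1}\to\infty$. Then $R_T\to T$, while the printed bound is $O(\sqrt T)$.

**Large upward jumps in the damping break the linearized bound.** In Equation 2 take $\gamma=D=1$, $\lambda=\frac14$, $G_1=G_\infty=G$ small, and $\alpha=G^{3/2}$. Start at $x_1=1-4\alpha/(4+G)$ with $I=[x_1-1,x_1+1]$. Prescribe $g_1=-G/2$, $g_2=G$ and $\xi_1=0$, and choose $\xi_2$ so that $h_2=4+G$. Then $x_2=x_3=1$.

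From then on keep $\sqrt t\,\xi_t$ constant, and prescribe $g_t=\theta$ for as long as $x_t>0$. As $\theta\to0$, we have $h_T\to h_2$ and the steps have length $(1+o(1))\alpha\theta/h_2$. Hence $\sum g_tx_t$ tends to at least $\frac{h_2}{2\alpha}+\frac G2$. The printed bound tends to $\frac{h_2}{2\alpha}+O(G^{3/2})$, which is smaller.

## Discussion

The printed theorem places no condition on $\xi_t$, so some condition has to be supplied. Under Assumption 2 alone, our second term is at most the printed one. Our first term equals the printed one whenever no increment of $\sqrt t\,\xi_t$ exceeds the first.

For the remaining schedules we prove the bound only with the factor $\kappa>1$ in the first term. The third example shows that this factor cannot be deleted by an argument that bounds the linearized regret for all bounded gradient sequences. Its gradients do not come from a single convex function, and we leave open whether $\kappa$ can be deleted in that case.

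## Conclusion

Extrapolation turns AdaMSI-FGM into a momentum-free adaptive method on a dilated box. The usual telescoping argument, run with the Huber function, then gives the regret bound up to two error sums, and Cauchy–Schwarz controls both.

## Appendix: Proof of Theorem 1

Fix a coordinate as before, so that $|x_t|\le D$ for $t\le T$.

**Telescoping.** Let $\phi(z)=\int_0^zP_{[-D,D]}(w)\,dw$ be the Huber function, and let $y_t=\phi'(z_t)=P_{[-D,D]}(z_t)$. The function $\phi$ is a non-negative increasing function of $|z|$, and $\phi'$ is 1-Lipschitz. By Lemma 1,
$$\phi(z_{t+1})\le\phi(z_t-u_t)\le\phi(z_t)-u_ty_t+\tfrac12u_t^2.$$
Multiply by $h_t/\alpha$, sum by parts and apply Lemma 2:
$$\sum g_ty_t\le\frac1\alpha\sum\eta_t\phi(z_t)+\frac{\alpha h_T}{\gamma}.$$
Since $\phi$ is $D$-Lipschitz, $\phi(z_t)\le\phi(x_t)+D|p_t|\le\frac12D^2+D|p_t|$.

The point $y_t$ lies between $x_t$ and $z_t$. These two points differ from $(1+s_{t-1})x_t$ by $s_{t-1}x_t$ and $s_{t-1}x_{t-1}$ respectively, so $y_t$ is within $s_{t-1}D$ of it. Therefore
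$$\sum(1+s_{t-1})g_tx_t\le\Big[\frac{D^2}{2\alpha}+\frac\alpha\gamma\Big]h_T+D(A+B),\tag{3}$$
where $A=\frac1\alpha\sum\eta_t|p_t|$ and $B=\sum s_{t-1}|g_t|$.

**The two error sums.** Put
$$S_1=\sum_{t\ge1}\sigma_t\le\frac{2\sqrt\lambda\,G_1}{1-\lambda},\qquad S_2=\Big(\sum_{t\ge1}\sigma_t^2\Big)^{1/2}=G_1\sqrt{\frac{\lambda}{1-\lambda}}.$$
Cauchy–Schwarz and Lemmas 1 and 2 give
$$A^2\le\frac{h_T}{\alpha^2}\sum\eta_tp_t^2\le\frac{\kappa G_\infty h_T}{\gamma}S_2^2,\qquad B\le\frac{h_TS_2}{\sqrt\gamma}.$$
Also $B\le G_\infty S_1$, so $B^2\le\frac{\kappa G_\infty h_T}{\gamma}S_1S_2$. Since $2\lambda\sqrt{1-\lambda}\le\lambda^2+1-\lambda$,
$$S_2^2+S_1S_2\le G_1^2\,\frac{\lambda(1-\lambda)+2\lambda\sqrt{1-\lambda}}{(1-\lambda)^2}\le\frac{G_1^2}{(1-\lambda)^2}.$$
The AM–GM inequality, applied to $DA$ and to $DB$, now yields
$$D(A+B)\le\frac{\alpha h_T}{\gamma}+\frac{\gamma D^2(A^2+B^2)}{2\alpha h_T}\le\frac{\alpha h_T}{\gamma}+\kappa\,\frac{D^2G_\infty G_1^2}{2\alpha(1-\lambda)^2}.\tag{4}$$

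**Summing over coordinates.** Optimality and convexity give $0\le f(\boldsymbol x_t)-f(\boldsymbol x^*)\le\langle\boldsymbol g_t,\boldsymbol x_t-\boldsymbol x^*\rangle$. Hence
$$R_T\le\sum(1+s_{t-1})\langle\boldsymbol g_t,\boldsymbol x_t-\boldsymbol x^*\rangle.$$
Inserting Equation 4 into Equation 3 and adding over the $d$ coordinates proves the theorem. ∎

## References

Auer, P.; Cesa-Bianchi, N.; and Gentile, C. 2002. Adaptive and Self-Confident On-Line Learning Algorithms. *J. Comput. Syst. Sci.*, 64(1): 48–75.

Dong, Y.; Liao, F.; Pang, T.; Su, H.; Zhu, J.; Hu, X.; and Li, J. 2018. Boosting Adversarial Attacks with Momentum. In *CVPR 2018*.

Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *JMLR*, 12: 2121–2159.

Ghadimi, E.; Feyzmahdavian, H. R.; and Johansson, M. 2015. Global Convergence of the Heavy-ball Method for Convex Optimization. In *ECC 2015*.

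Huber, P. J. 1964. Robust Estimation of a Location Parameter. *Ann. Math. Statist.*, 35(1): 73–101.

Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error Feedback Fixes SignSGD and other Gradient Compression Schemes. In *ICML 2019*.

Long, S.; Tao, W.; Li, S.; Lei, J.; and Zhang, J. 2024. On the Convergence of an Adaptive Momentum Method for Adversarial Attacks. In *AAAI 2024*.

Mukkamala, M. C.; and Hein, M. 2017. Variants of RMSProp and Adagrad with Logarithmic Regret Bounds. In *ICML 2017*.

Nesterov, Y. 2009. Primal-Dual Subgradient Methods for Convex Problems. *Math. Program.*, 120: 221–259.

Polyak, B. 1964. Some Methods of Speeding Up the Convergence of Iteration Methods. *USSR Comput. Math. Math. Phys.*, 4: 1–17.

Ramezani-Kebrya, A.; Khisti, A.; and Liang, B. 2021. On the Generalization of Stochastic Gradient Descent with Momentum. arXiv:2102.13653.

Tao, W.; Dai, Y.; Huang, J.; and Tao, Q. 2026. The Power of Decaying Steps: Enhancing Attack Stability and Transferability for Sign-based Optimizers. arXiv:2602.19096.

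Tao, W.; Long, S.; Liu, X.; Li, W.; and Tao, Q. 2025. Optimizing the Adversarial Perturbation with a Momentum-based Adaptive Matrix. arXiv:2512.14188.

Tao, W.; Long, S.; Wu, G.; and Tao, Q. 2021. The Role of Momentum Parameters in the Optimal Convergence of Adaptive Polyak's Heavy-ball Methods. In *ICLR 2021*.

Zinkevich, M. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML 2003*.
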